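# The minimal penalty for counting change-points in a long-memory spectrum

Claude

*Autonomous unpublished manuscript*

We study the penalized Whittle estimate of the change-points of a piecewise stationary Gaussian series, whose segments may have short or long memory. Some spectral results are first given for the quadratic form that appears when a stationary series is cut in two. They are used to find the largest decrease of the contrast that spurious change-points can produce. We deduce that the minimal penalty for consistency is $\kappa^*\log n$, with an explicit constant $\kappa^*\le1$. Above this threshold, any penalty of order $o(n)$ recovers the number of changes and locates them with bounded error. Below it, the number of changes is overestimated. No bound on the number or the length of the fitted segments is needed, and the dependence between segments is arbitrary. The constant is evaluated for autoregressive and fractionally integrated models.

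*Keywords:* change-points; log-correlated field; long-range dependence; minimal penalty; quadratic forms; Toeplitz determinant; Whittle likelihood

## 1. Introduction

Tests for a change in the spectrum of a time series go back to Picard (1985) and Giraitis and Leipus (1992). Lavielle and Ludeña (2000) estimated several changes at once, allowing long-range dependence. They minimize the sum of the Whittle contrasts of the segments, plus a penalty $\beta_n$ per segment. We measure all penalties on the scale of minus twice the log-likelihood. On this scale, their Theorem 3.6 gives consistency when the number of segments has a known bound, $\beta_n=o(n)$, and $\beta_n$ dominates a power of $n$ which is at least $n^{1/2}$. Their Theorem 3.4 gives the rates of convergence when the number of segments is known.

Logarithmic penalties have been justified in other settings. For the mean of independent Gaussian variables, see Yao (1988) and Verzelen *et al.* (2023). Zheng *et al.* (2022) show that $(2+\varepsilon)\log n$ is enough for several additive costs, with no bound on the number of changes. Davis and Yau (2013) prove the consistency of a description length criterion for models such as ARMA and GARCH. Bardet *et al.* (2012) use a conditional quasi-likelihood for causal processes. Their conditions allow a logarithmic penalty if the coefficients decay faster than $u^{-2}$, which excludes long memory.

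Under long memory, Bardet and Guenaizi (2020) obtain consistency for a local Whittle contrast, again with a polynomial penalty. Song and Bondon (2013) study a description length criterion by simulation. We know of no earlier proof that a logarithmic penalty is sufficient for the Whittle estimate under long memory, and of no determination of the threshold.

We determine this threshold for Gaussian segments. Consider a segment with spectral density $f$ and memory parameter $d\in[0,\frac12)$. Let $\rho$ be the maximal correlation between the past and the future of a process with spectral density $1/f$, and set
$$
\kappa=\max\left\{1-\frac{d^2}{2},\ \inf_{0\le z<1/\rho}\frac{2-d^2+\pi^{-2}\arcsin^2(z\sin\pi d)}{1+z}\right\}.
$$
Let $\kappa^*$ be the largest value of $\kappa$ over the true segments. Theorem 4.1 states that the estimate is consistent, with the usual rates, if $\liminf\beta_n/\log n>\kappa^*$ and $\beta_n=o(n)$. It overestimates the number of changes if $\limsup\beta_n/\log n<\kappa^*$. Since $\kappa^*\le1$, the penalty $(1+\varepsilon)\log n$ is always sufficient, whatever the memory and the dimension of the parameter.

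The two terms in $\kappa$ describe two kinds of false alarm. The first comes from a pair of close change-points enclosing an atypical stretch. The second comes from a single change-point with no change of parameter. Indeed, the Whittle contrast is not additive, and a cut removes the cross products between its two sides. Under long memory these cross products behave, as the cut moves, like a branching random walk. The infimum has the form of the speed of such a walk (Biggins 1976).

Our assumptions on each segment are stronger than the fourth-order conditions of Lavielle and Ludeña. Some strengthening is unavoidable, because no single moment condition permits a logarithmic penalty (see Section 4.3). On the other hand, we remove their bound on the number of segments and their conditions on the dependence between segments.

Section 2 deals with quadratic forms. Section 3 gives matching bounds for the overfit of a stationary series, the lower bound using the multiscale second moment method of Kistler (2015). The change-point problem is treated in Section 4.

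## 2. Preliminary results on Gaussian quadratic forms

### 2.1. The spectral model

**Hypothesis 1.**

(i) $\Theta$ is a compact convex subset of $\mathbb R^p$ with non-empty interior, and
$$f(\lambda,\theta)=|1-e^{i\lambda}|^{-2d(\theta)}g(\lambda,\theta).$$
The functions $d$ and $g$ are $C^\infty$ on neighbourhoods of $\Theta$ and $\mathbb R\times\Theta$, and $0\le d<\frac12$ on $\Theta$. The function $g$ is positive, even and $2\pi$-periodic in $\lambda$.

(ii) The map $\theta\mapsto f(\cdot,\theta)$ is one-to-one, and the matrix $\int\nabla\log f\,(\nabla\log f)^T\,d\lambda$ is non-singular.

Let $\gamma(u,\theta)$, $b(u,\theta)$ and $a(u,\theta)$ be the Fourier coefficients of $f$, $1/f$ and $\sqrt f$, computed with the measure $d\lambda/2\pi$ on $(-\pi,\pi]$. Let $\sigma(\theta)=\int\log f\,d\lambda/2\pi$. The Whittle contrast of an interval $T$ of integers is
$$
L(T,\theta)=|T|\sigma(\theta)+\sum_{s,t\in T}b(t-s,\theta)X_sX_t. \tag{1}
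$$

We write $C$ and $c$ for positive constants, and $\partial^k$ for a partial derivative of order $k$ in $\theta$. For $u\ge1$, the $u$th Fourier coefficient of $|1-e^{i\lambda}|^{2\delta}$ is
$$
-\frac{\Gamma(1+2\delta)\sin\pi\delta}{\pi}\,\frac{\Gamma(u-\delta)}{\Gamma(u+1+\delta)},
$$
and the last ratio is $u^{-1-2\delta}(1+O(u^{-2}))$. Multiplication by a power of $g$ amounts to convolution with an even, rapidly decreasing sequence. Hence, uniformly in $\theta$,
$$
|\gamma(u,\theta)|\le Cu^{2d(\theta)-1},\quad |a(u,\theta)|\le Cu^{d(\theta)-1},\quad |\partial^kb(u,\theta)|\le Cu^{-1-2d(\theta)}\log^k(2u), \tag{2}
$$
$$
b(u,\theta)=-\mu(\theta)\int_0^1y^{2d(\theta)}e^{-uy}dy+O(u^{-3}),\qquad \mu(\theta)=\frac{\sin\pi d(\theta)}{\pi g(0,\theta)}. \tag{3}
$$
When $d(\theta)=0$, the sequences $\gamma$, $a$ and $b$ decrease faster than any power. We use this in place of (2) whenever $d=0$ would give a divergent sum.

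In Sections 2 and 3, $X$ is a centred stationary Gaussian process with covariance $\gamma(\cdot,\vartheta)$, for a fixed $\vartheta\in\Theta$. The argument $\vartheta$ is usually omitted. The integer $n$ is large, and
$$h=(\log n)^{1/2}.$$
The divergence $H(\theta,\vartheta)=\sigma(\theta)-\sigma(\vartheta)-1+\int f(\lambda,\vartheta)/f(\lambda,\theta)\,d\lambda/2\pi$ is smooth in $\theta$. By Hypothesis 1,
$$
H(\theta,\vartheta)\ge c|\theta-\vartheta|^2,\qquad |\nabla H(\theta,\vartheta)|\le C|\theta-\vartheta|. \tag{4}
$$

For finitely supported sequences, set $\mathcal E(x,y)=\sum b(s-u)x_sy_u$ and $\mathcal E(x)=\mathcal E(x,x)$. Let $\mathcal H$ be the completion for this inner product. Convolution by $a$ is an isometry from $\ell^2(\mathbb Z)$ onto $\mathcal H$, and we may take $X=a*\zeta$, where $\zeta$ is a standard Gaussian white noise.

We use this isometry to identify linear forms on $\mathcal H$ with vectors of $\ell^2$, and quadratic forms with symmetric operators. The norm of a linear form is then its standard deviation at $X$. We write $\|q\|$, $\|q\|_2$ and $\|q\|_1$ for the operator, Hilbert–Schmidt and trace norms. If $\|q\|_1<\infty$, then with probability at least $1-2e^{-x}$,
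$$
|q(X)-\operatorname{tr}q|\le2\|q\|_2\sqrt x+2\|q\|x,\qquad\text{and hence}\qquad |q(X)|\le2\|q\|_1+3\|q\|x; \tag{5}
$$
see Boucheron *et al.* (2013, Example 2.12).

Let $|u|_t=|u-t-\frac12|$. By (2), $\sum_s|\gamma(u-s)|\,|s|_t^{-d-1/2}\le C|u|_t^{d-1/2}$. Schur's test and duality give the Hardy inequalities
$$
\operatorname{var}\sum_uw_uX_u\le C\sum_u|u|_t^{2d}w_u^2,\qquad \sum_u|u|_t^{-2d}x_u^2\le C\mathcal E(x). \tag{6}
$$

### 2.2. The cross products at a cut

For $t\in\mathbb Z$ and $\chi:\mathbb Z\to[0,1]$, define
$$
V_t^\chi(x)=2\sum_{s\le t<u}b(u-s)\chi_s\chi_ux_sx_u.
$$
We write $V_t^T$ when $\chi=1_T$. Thus $V_t^T(X)$ is the decrease of $L(\cdot,\vartheta)$ when $T$ is cut after $t$. Let
$$
\rho=\sup\{\mathcal E(x,y):\ \mathcal E(x)=\mathcal E(y)=1\},
$$
where $x$ and $y$ have finite supports in $\{u\le0\}$ and $\{u>0\}$ respectively.

We decompose $V_t^\chi$ according to the scale $e^v$, $v\ge0$. Set
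$$
U^\pm_{t,v}(x)=e^{-(d+1/2)v}\sum_{\pm(u-t-1/2)>0}\exp(-|u|_te^{-v})\,x_u,\qquad B_t[\alpha,\omega]=-2\mu\int_\alpha^\omega U^-_{t,v}U^+_{t,v}\,dv.
$$
By (3),
$$
V_t^\chi(x)=-2\mu\int_0^\infty U_{t,v}^-(\chi x)U_{t,v}^+(\chi x)\,dv+\sum_{s\le t<u}O((u-s)^{-3})\chi_s\chi_ux_sx_u. \tag{7}
$$
The last sum has bounded trace norm. By (6), the linear form $x\mapsto U^\pm_{t,v}(\chi x)$ has norm at most
$$
\begin{cases}
C&\text{in all cases},\\
C(re^{-v})^{1/2}&\text{if, on the relevant side, }\chi\text{ is carried by an interval of length }r,\\
C\exp(-re^{-v}/2)&\text{if, on that side, }\chi_u=0\text{ for }|u|_t<r.
\end{cases} \tag{8}
$$
Moving $t$ to $t'$ adds or removes $|t-t'|$ terms, and multiplies the others by $\exp(\pm|t-t'|e^{-v})$. Therefore
$$
\|U_{t,v}^\pm-U^\pm_{t',v}\|\le C(|t-t'|e^{-v})^{1/2},\qquad \|B_t[\alpha,\omega]-B_{t'}[\alpha,\omega]\|_1\le C(|t-t'|e^{-\alpha})^{1/2}. \tag{9}
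$$

**Lemma 2.1.** *(i) We have $\|V_t^\chi\|\le C$, $\mathcal E(x1_T)\le C\mathcal E(x)$ for every interval $T$, and $\rho<1$.*

*(ii) Let $0\le\alpha<\omega\le\infty$. Assume that $\chi_u=0$ for $|u|_t<e^{\alpha-1}$, and that $\chi_u=1$ for $e^{\alpha+3h}\le|u|_t\le e^{\omega-3h}$. Assume also that, on at least one side of $t$, $\chi_u=0$ for $|u|_t>e^\omega$. Then*
$$
\|V_t^\chi-B_t[\alpha,\omega]\|_1\le Ch\quad\text{if }\omega<\infty,\qquad \|V_t^{\mathbb Z}-V_t^\chi-B_t[0,\alpha]\|_1\le Ch\quad\text{if }\omega=\infty.
$$

*Proof.* For $s\le t<u$ we have $|b(u-s)|\le C|s|_t^{-d}|u|_t^{-d}/(|s|_t+|u|_t)$. Hilbert's inequality and (6) give $\|V_t^\chi\|\le C$. If $x_-$ and $x_+$ are the parts of $x$ on the two sides of $t$, it follows that
$$\mathcal E(x_-)+\mathcal E(x_+)=\mathcal E(x)-V_t^{\mathbb Z}(x)\le C\mathcal E(x).$$
This gives the bound for $x1_T$. Applied to $x-y$, with $x,y$ as in the definition of $\rho$, it gives $1\le C(1-\rho)$.

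For (ii), the integrand in (7) has bounded trace norm, so ranges of $v$ of length $O(h)$ may be ignored. By (8), the ranges $v<\alpha-1$ and $v>\omega$ contribute $O(1)$. For $\alpha+3h<v<\omega-3h$, replacing $\chi$ by 1 changes each factor by at most $Ce^{-(v-\alpha-3h)/2}+C\exp(-e^{\omega-3h-v}/2)$ in norm. This has a bounded integral. $\square$

The *window* with centre $t$ and range $[\alpha,\omega]$ is the function $\chi=\sin(\pi\phi/2)$, where
$$
\phi_u=\min\{1,\ h^{-1}(\log|u|_t-\alpha-h)_+,\ h^{-1}(\omega-h-\log|u|_t)_+\}.
$$
The second entry is omitted if $\alpha=0$. The next lemma is a version of the IMS localization formula (Cycon *et al.* 1987, Chapter 3).

**Lemma 2.2.** *If the windows $\chi^1,\dots,\chi^m$ have disjoint supports, then $\sum_i\mathcal E(\chi^ix)\le(1+C_mh^{-2})\mathcal E(x)$.*

*Proof.* Let $\chi^0=\prod_i\cos(\pi\phi^i/2)$, so that $\sum_{i=0}^m(\chi^i)^2=1$. Then
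$$
\mathcal E(x)-\sum_{i=0}^m\mathcal E(\chi^ix)=\frac12\sum_{i=0}^m\sum_{s,u}b(s-u)(\chi^i_s-\chi^i_u)^2x_sx_u.
$$
In absolute value, this is at most $C_mh^{-2}$ times the sum, over the centres $t$, of
$$\sum_{s,u}|b(s-u)|\log^2(|s|_t/|u|_t)\,|x_sx_u|.$$
By (2), $\sum_s|b(s-u)|\log^2(|s|_t/|u|_t)|s|_t^{d-1/2}\le C|u|_t^{-d-1/2}$. Schur's test and (6) complete the proof. $\square$

### 2.3. The distribution of the eigenvalues

Let $r(\xi)=\sin(\pi d)/\cosh(\pi\xi)$. Let $\nu$ be the sum of the images of the measure $d\xi/2\pi$ on $\mathbb R$ under the maps $r/(1+r)$ and $-r/(1-r)$, with $\nu=0$ if $d=0$. Set
$$
\psi(z)=\tfrac12\left\{\pi^{-2}\arcsin^2(z\sin\pi d)-d^2\right\}.
$$
For truncated Hankel matrices, logarithmic eigenvalue counts of the following kind are due to Widom (1966). The function $\arcsin^2$ appears in the associated determinants (Fedele and Gebert 2019).

**Lemma 2.3.** *(i) Consider a bounded number of forms $B_i=B_{t_i}[\alpha_i,\omega_i]$, with $\omega_i\le2\log n$. For $i\ne j$, assume that either the two ranges have disjoint interiors, or $|t_i-t_j|\ge e^{\max(\omega_i,\omega_j)-1}$. Let the $s_i$ be fixed numbers, and let $q$ satisfy $\|q\|\le C$ and $\|q-\sum s_iB_i\|_1=o(\log n)$. If $\varphi(x)=x\varphi_1(x)$ with $\varphi_1$ continuous, then, uniformly in the centres and ranges,*
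$$
\operatorname{tr}\varphi(q)=\sum_i(\omega_i-\alpha_i)\int\varphi(s_ix)\,\nu(dx)+o(\log n).
$$
*Moreover, $\|B_i\|\le C$.*

*(ii) If $|z|\sin\pi d<1$, then $-\frac12\int\log(1-(1+z)x)\,\nu(dx)=\psi(z)$.*

*(iii) We have $\sin\pi d\le\rho$.*

*Proof.* If $d=0$, then $B_i=0$ and all is immediate. Let $d>0$. For all choices of signs,
$$
|\langle U_{t,v},U_{t',v'}\rangle|\le Ce^{-c|v-v'|},\qquad |\langle U_{t,v},U_{t',v'}\rangle|\le Ce^{-ch}\ \text{ if }|t-t'|\ge e^{\max(v,v')+h-1}. \tag{10}
$$
For the first bound, take $v\le v'$ and use $\sum_u\exp(-|u|_{t'}e^{-v'})|\gamma(s-u)|\le Ce^{2dv'}$. For the second, use (8) to restrict both sums to within $|t-t'|/3$ of their centres, and bound $\gamma$ by $C|t-t'|^{2d-1}$. The first bound and Schur's test give $\|B_i\|\le C$.

Let $\Sigma(v,v')$ be the $2\times2$ matrix of inner products of $(U^-_{t,v},U^+_{t,v})$ with $(U^-_{t,v'},U^+_{t,v'})$. We have $\gamma(u)\sim\pi^{-1}g(0)\Gamma(1-2d)\sin(\pi d)u^{2d-1}$, and
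$$
\int_0^\infty\!\!\int_0^\infty e^{-sy-uy'}|s\mp u|^{2d-1}ds\,du=\Gamma(2d)\frac{y^{-2d}\pm y'^{-2d}}{y'\pm y}.
$$
By convergence of Riemann sums, $\Sigma(v,v+w)$ has a limit as $v\to\infty$. Its diagonal and off-diagonal entries are
$$
\frac{g(0)}{2\cos\pi d}\,\frac{\cosh dw}{\cosh(w/2)}\qquad\text{and}\qquad\frac{g(0)}{2\cos\pi d}\,\frac{\sinh dw}{\sinh(w/2)}.
$$
We use the Fourier transforms (Gradshteyn and Ryzhik 2007, 3.981)
$$
\int_{\mathbb R}\frac{e^{i\xi w}\cosh dw}{\cosh(w/2)}\,\mathrm dw=\frac{2\pi\cos\pi d\,\cosh\pi\xi}{\cosh^2\pi\xi-\sin^2\pi d},\qquad \int_{\mathbb R}\frac{e^{i\xi w}\sinh dw}{\sinh(w/2)}\,\mathrm dw=\frac{\pi\sin2\pi d}{\cosh^2\pi\xi-\sin^2\pi d}. \tag{11}
$$
The transform of the limit of $\mu\Sigma$ thus has diagonal entries $r/(1-r^2)$ and off-diagonal entries $r^2/(1-r^2)$. Let $J$ be the matrix that exchanges the two coordinates. The transform of the limit of $-\mu J\Sigma$ has eigenvalues $r/(1+r)$ and $-r/(1-r)$. By (10) and dominated convergence, with $v_{k+1}=v_1$,
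$$
\operatorname{tr}B_t[\alpha,\omega]^k=\int_{[\alpha,\omega]^k}\operatorname{tr}\prod_{l=1}^k\{-\mu J\Sigma(v_l,v_{l+1})\}\,dv=(\omega-\alpha)\int x^k\nu(dx)+o(\log n).
$$

Remove a length $h$ from both ends of each range, which costs $O(h)$ in trace norm. Then (10) gives $\|B_iB_j\|_1\le Ce^{-ch}\log^2n$ for $i\ne j$. This proves (i) for polynomials. The general case follows by approximating $\varphi_1$ uniformly, because $\|q\|_1=O(\log n)$ and $\int|x|\,d\nu<\infty$.

The left side of (ii) equals $-(4\pi)^{-1}\int\log\{(1-z^2r^2)/(1-r^2)\}d\xi$. For $|u|<\frac12$, Fourier inversion of the second formula in (11) shows that the derivative in $u$ of $\int\log(1-\sin^2\pi u/\cosh^2\pi\xi)\,d\xi$ is $-4\pi u$. This integral is therefore $-2\pi u^2$, and (ii) follows.

For (iii), let $\chi$ be a window with centre $t$ and range $[0,\log n]$. The definition of $\rho$ gives $V_t^\chi(x)\le\rho\{\mathcal E(\chi x)-V_t^\chi(x)\}$. By Lemma 2.2, the eigenvalues of $V_t^\chi$ are at most $\rho/(1+\rho)+o(1)$. By (i), the support of $\nu$ lies below $\rho/(1+\rho)$. Its upper end is $\sin\pi d/(1+\sin\pi d)$. $\square$

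We can now define
$$
\kappa_1(\vartheta)=\inf_{0\le z<1/\rho}\frac{2(1+\psi(z))}{1+z},\qquad \kappa_2(\vartheta)=1+\psi(0)=1-\frac{d^2}2,\qquad \kappa=\max(\kappa_1,\kappa_2). \tag{12}
$$
The choice $z=1$ shows that $\kappa\le1$.

### 2.4. Uniform bounds for the parametric forms

**Lemma 2.4.** *There exist $\eta_0\in(\frac12,1)$ and $\delta_0>0$ with the following property. Set $\eta=\frac14$ if $|\theta-\vartheta|\le\delta_0$, and $\eta=\eta_0$ otherwise. Let $|T|=\ell$ and $k\in\{1,2\}$, and let $q$ be the quadratic part of $\partial^kL(T,\theta)$. Then*
$$
\|q\|\le C\ell^\eta,\qquad \|q\|_2\le C(\ell^{1/2}+\ell^\eta),\qquad |E\,\partial^kL(T,\theta)-\ell\,\partial^kH(\theta,\vartheta)|\le C\ell^\eta.
$$
*For $N\ge\max(\ell,2)$, with probability at least $1-N^{-6}$, we have for all $\theta\in\Theta$*
$$
|\partial^k\{L(T,\theta)-\ell H(\theta,\vartheta)\}|\le C(\sqrt{\ell\log N}+\ell^\eta\log N). \tag{13}
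$$

*Proof.* Choose $\eta_0>2\max_\Theta d$ and $\delta_0$ small, so that $|\partial^k(1/f(\lambda,\theta))|\le C|\lambda|^{2d-\eta}$. The form $q(x)$ is the integral of $\partial^k(1/f)$ against $|\sum_Tx_te^{it\lambda}|^2d\lambda/2\pi$. Fejér's kernel is at most $C/|\lambda|$, and it follows that $E|\sum_TX_te^{it\lambda}|^2\le C\ell|\lambda|^{-2d}$.

For $2^j\le\ell$, the band $\pi2^{-j-1}<|\lambda|\le\pi2^{-j}$ thus contributes a form of trace norm at most $C\ell2^{j(\eta-1)}$. This form is bounded by $C2^{j\eta}\mathcal E(x1_T)\le C2^{j\eta}\mathcal E(x)$. Its Hilbert–Schmidt norm is therefore at most $C\ell^{1/2}2^{j(\eta-1/2)}$. The remaining frequencies contribute at most $C\ell^\eta$ in trace norm. Summing gives the first two bounds. By (2), the bias is at most $C\sum_u\min(u,\ell)u^{\eta-2}\le C\ell^\eta$.

For (13), apply (5) on nets of mesh $N^{-3}$ of the two parameter regions. Then interpolate, using $|\partial^{k+1}L|\le C\ell^2(1+\max_TX_t^2)$. $\square$

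Let $\Gamma=\Gamma_\ell(\theta)$ and $\Lambda=\Lambda_\ell(\theta)$ be the Toeplitz matrices of order $\ell$ with entries $\gamma(\cdot,\theta)$ and $b(\cdot,\theta)$. Define
$$
F_\ell(\theta)=\log\det\Lambda_\ell(\theta)+\ell\sigma(\theta),\qquad D(T,\theta)=L(T,\vartheta)-L(T,\theta).
$$
If the observations in $T$ had the law $\mathcal N(0,\Lambda_\ell(\vartheta)^{-1})$, a Gaussian integration would give
$$
\log E\,e^{D(T,\theta)/2}=\tfrac12\{F_\ell(\vartheta)-F_\ell(\theta)\}. \tag{14}
$$

**Lemma 2.5.** *Uniformly in $\theta$,*
$$
\Lambda^{-1}\le\Gamma,\qquad 0\le F_\ell\le\operatorname{tr}(\Gamma\Lambda)-\ell\le C\log2\ell,\qquad |\nabla F_\ell|\le C\ell^{1/4}\log2\ell.
$$

*Proof.* The Cauchy–Schwarz inequality in the frequency domain gives $(w^Tx)^2\le(w^T\Gamma w)(x^T\Lambda x)$, that is, $\Lambda^{-1}\le\Gamma$. Szegő's inequality (Grenander and Szegő 1958) gives $\log\det\Gamma\ge\ell\sigma$ and $\log\det\Lambda\ge-\ell\sigma$. Hence
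$$
0\le F_\ell\le\log\det(\Gamma\Lambda)\le\operatorname{tr}(\Gamma\Lambda)-\ell=-\sum_u\min(|u|,\ell)\,b(u,\theta)\gamma(u,\theta)\le C\log2\ell.
$$
Next,
$$\partial F_\ell=\{\ell\,\partial\sigma+\operatorname{tr}(\Gamma\,\partial\Lambda)\}-\operatorname{tr}\{(\Gamma-\Lambda^{-1})\partial\Lambda\}.$$
Apply the proof of Lemma 2.4 with $\vartheta=\theta$, to sequences carried by $T$. Lemma 2.1 is not needed for these, so the constants are uniform in $\theta$. The first term is $O(\ell^{1/4})$, and $\pm\partial\Lambda\le C\ell^{1/4}\Lambda$. The second term is therefore at most $C\ell^{1/4}\{\operatorname{tr}(\Gamma\Lambda)-\ell\}$ in absolute value. $\square$

## 3. Spurious change-points in a stationary series

A configuration of $T=(t_0,t_K]$ is a sequence of integers $\mathbf t=(t_0<\dots<t_K)$. Its segments are $T_k=(t_{k-1},t_k]$, of length $\ell_k$. Its *gain* is
$$
G(\mathbf t)=L(T,\vartheta)-\sum_{k=1}^K\min_\theta L(T_k,\theta).
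$$
Let $w_k=\min(t_k-t_0,\,t_K-t_k)$.

### 3.1. An upper bound for the gain

**Proposition 3.1.** *There exists $C_0$ such that the following holds for any $K\ge1$ and $\varepsilon>0$, once $n$ is large enough. For any $T$ with $|T|\le n$ and any $x\ge0$, with probability at least $1-e^{-x}-n^{-3}$, every configuration of $T$ with $K$ segments satisfies*
$$
G(\mathbf t)\le\kappa\sum_{k=1}^{K-1}\log w_k+\varepsilon\log n+C_0x.
$$
*For fixed $\delta>0$, $\kappa$ may be replaced by $\kappa_1$ for the configurations in which $t_1,\dots,t_{K-1}$ are at least $\delta n$ apart.*

*Proof.* We separate the scales at which a cut is isolated from those at which it has a neighbour, and use a different exponential moment for each. The constants may depend on $K$, except $C_0$ and $C_1$.

*(a) Clusters.* The *type* of $\mathbf t$ is the vector of the numbers $v_k=\lfloor\log\ell_k\rfloor+1$. There are at most $(1+\log n)^K$ types, and we fix one. Set $v_0=v_{K+1}=\infty$, $T_0=(-\infty,t_0]$ and $T_{K+1}=(t_K,\infty)$. For $\mathfrak c=\{i,\dots,j\}\subset\{0,\dots,K\}$, let
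$$
\alpha_{\mathfrak c}=\max_{i<k\le j}v_k\quad(\alpha_{\mathfrak c}=0\text{ if }i=j),\qquad \omega_{\mathfrak c}=\min(v_i,v_{j+1}).
$$
Call $\mathfrak c$ a *cluster* if $\alpha_{\mathfrak c}<\omega_{\mathfrak c}$. If $k-1$ is linked to $k$ whenever $v_k\le v$, the connected components are the clusters with $\alpha_{\mathfrak c}\le v<\omega_{\mathfrak c}$. The clusters thus form a tree, whose root is $\mathfrak r=\{0,\dots,K\}$ and whose leaves are the singletons. The value of $\omega$ at a child is the value of $\alpha$ at its parent. The points of $\mathfrak c$ span at most $Ke^{\alpha_{\mathfrak c}}$, and are at least $e^{\omega_{\mathfrak c}-1}$ away from the other points.

A cluster other than $\mathfrak r$ is a *boundary* cluster if it contains $0$ or $K$. Otherwise it is *single* if it has one element, and *multiple* if it has more. Let $A_1$ and $A_2$ be the sums of $\omega_{\mathfrak c}-\alpha_{\mathfrak c}$ over the single and the multiple clusters. The index $k$ is linked to the boundary as soon as $v\ge\log w_k+1$. Hence
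$$
A_1+2A_2\le\sum_{k=1}^{K-1}(\log w_k+1). \tag{15}
$$

Write $\omega_k=\omega_{\{k\}}$. Two configurations of the given type belong to the same *class* if they have the same values $\lfloor t_ke^{3h-\omega_k}\rfloor$, $0<k<K$. Then
$$
\#\{\text{configurations}\}\le Ce^{A_1+A_2},\qquad \#\{\text{classes}\}\le e^{A_2+Ch}. \tag{16}
$$
To see this, go down the tree and record $\lfloor t_ie^{-\alpha_{\mathfrak c}}\rfloor$ for each cluster $\mathfrak c=\{i,\dots,j\}$. Given the record of the parent, there are at most $Ce^{\omega_{\mathfrak c}-\alpha_{\mathfrak c}}$ possibilities. There are at most $C$ for the root or a boundary cluster. To specify only the class, $Ce^{3h}$ possibilities are enough at each single cluster.

*(b) Decomposition of the gain.* Choose a representative $\mathbf t^\circ$ in each class. For $\mathfrak c=\{i,\dots,j\}$, let $\chi^{\mathfrak c}$ be a window with range $[\alpha_{\mathfrak c},\omega_{\mathfrak c}]$. Its centre is $t_0$ if $i=0$, $t_K$ if $i>0$ and $j=K$, and $t_i^\circ$ otherwise.

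For large $n$, the distance bounds in (a) show that these windows have disjoint supports. For every $\mathbf t$ in the class, they also show that $\chi^{\mathfrak c}$ is carried by $T_i\cup T_{j+1}$, and that it satisfies the assumptions of Lemma 2.1(ii) at $t_i$. Set
$$
V_{\mathfrak c}=V_{t_i}^{\chi^{\mathfrak c}},\qquad B_{\mathfrak c}=B_{t_i}[\alpha_{\mathfrak c},\omega_{\mathfrak c}].
$$
Then $\|V_{\mathfrak c}-B_{\mathfrak c}\|_1\le Ch$ for $\mathfrak c\ne\mathfrak r$, and these $B_{\mathfrak c}$ satisfy the separation condition of Lemma 2.3. Let $W$ and $W_\partial$ be the sums of the $V_{\mathfrak c}$ over the single and the boundary clusters. Define
$$
q_0(x)=\mathcal E(x)-\sum_{k=0}^{K+1}\mathcal E(x1_{T_k})-V_{\mathfrak r}(x),\qquad q_\partial=V_{t_0}^{\mathbb Z}-V_{\mathfrak r}+V_{t_K}^{(t_0,\infty)}.
$$

We have $q_0=V_{t_0}^{\mathbb Z}-V_{\mathfrak r}+\sum_{k=1}^KV_{t_k}^{(t_{k-1},\infty)}$. The ranges of the clusters whose first element is $k$ partition $[0,v_k)$. Lemma 2.1 therefore gives
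$$
\Big\|q_0-\sum_{\mathfrak c\ne\mathfrak r}B_{\mathfrak c}\Big\|_1\le Ch. \tag{17}
$$
Similarly, the ranges of the boundary clusters containing a given end of $T$ partition $[0,\alpha_{\mathfrak r})$. By Lemma 2.1 and (9), the form $Y=W_\partial-q_\partial$ satisfies $\|Y\|_1\le Ch$. It depends only on $T$ and on the type. By Lemmas 2.1 and 2.2, $\|Y\|\le C_1$ for large $n$, with $C_1$ independent of $K$.

Since $(q_0-q_\partial)(x)=\mathcal E(x1_T)-\sum_{k=1}^K\mathcal E(x1_{T_k})$, we obtain
$$
L(T,\vartheta)-\sum_kL(T_k,\theta_k)=S+W+Y,\qquad S=q_0-W_\partial-W+\sum_{k=1}^KD(T_k,\theta_k), \tag{18}
$$
where all forms are evaluated at $X$.

*(c) Discretization of the parameters.* With probability at least $1-n^{-4}$, (13) holds with $N=n$ for all subintervals of $T$. Assume this in (c) and (d). Call $T_k$ *long* if $v_k>h/2$, and *short* otherwise.

For a long segment, (4) and (13) show that the minimizers of $L(T_k,\cdot)$ satisfy
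$$
|\theta_k-\vartheta|\le Che^{-v_k/2}. \tag{19}
$$
On this set $|\nabla L|\le Che^{v_k/2}$, and we take a net of it with mesh $e^{-v_k/2}$. For a short segment, $|\nabla L|\le Ce^{h/2}\log n$, and we take a net of $\Theta$ with mesh $e^{-h}$. The product net depends only on the type and has at most $e^{Ch}$ points. Restricting $(\theta_k)$ to it changes the maximum of (18) by $O(h)$.

*(d) $S$ is nearly constant on each class.* Pass from $\mathbf t^\circ$ to $\mathbf t$ by moving one point at a time. Let $t<t'$ be the two positions of the $k$th point, and let $I=(t,t']$. Then $1\le|I|\le e^{\omega_k-3h}$.

With $\chi=\chi^{\{k\}}$, the form $q_0-W_\partial-W$ changes by $\pm(V_t^{\chi'}-V_{t'}^{\chi''})$, where
$$
\chi'=1_I+(1-\chi)1_{(t_{k-1},t]},\qquad \chi''=1_I+(1-\chi)1_{(t',t_{k+1}]}.
$$
The function $1-\chi$ vanishes within a distance $r=e^{\omega_k-2h}/2$ of $t$ and $t'$. By (7) and (8), the change has trace norm at most
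$$
C\int_0^\infty(|I|e^{-v})^{1/2}\exp(-re^{-v}/2)\,dv+C/r\le Ce^{-h/2}.
$$

For $\theta=\theta_k$ or $\theta_{k+1}$, the corresponding term $D$ changes by $\pm D(I,\theta)$ plus a cross term. By (19), $|\theta-\vartheta|\le Che^{-\omega_k/2}$, so (4) and (13) give $D(I,\theta)=o(1)$. The cross term is a sum over $s<u$ on opposite sides of a cut. By (2), its coefficients are at most $C|\theta-\vartheta|(u-s)^{-1-2d}\log n$. Since $\sum_{s,u}(u-s)^{-2}\le C\log n$, (2) and (6) bound its mean and its Hilbert–Schmidt norm by $C|\theta-\vartheta|\log^2n\le e^{-h}$.

At most $n^C$ forms occur here. By (5), outside an event of probability $n^{-4}$, we have $S(\mathbf t)=S(\mathbf t^\circ)+o(1)$, uniformly over types, configurations and net points.

*(e) Exponential moments.* Fix $z=-1$ or $0\le z<1/\rho$. We show that, for each configuration and net point,
$$
\log E\exp\tfrac12\{S+(1+z)W\}\le\psi(0)A_2+\psi(z)A_1+o(\log n). \tag{20}
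$$
Let $Z=zW-W_\partial$. Let $D_1$ and $D_2$ be the sums of the $D(T_k,\theta_k)$ over the long and the short segments. Then $S+(1+z)W=q_0+Z+D_1+D_2$. By Lemma 2.4 and (19), the quadratic part $q_1$ of $D_1$ satisfies $\|q_1\|=o(1)$. For $s,s'\in[0,1]$,
$$
(\mathcal E-q_0-sZ-s'q_1)(x)=\sum_{k=0}^{K+1}\mathcal E(x1_{T_k})+(V_{\mathfrak r}-sZ-s'q_1)(x). \tag{21}
$$
We have $|V_{\mathfrak c}(x)|\le\rho\sum_k\mathcal E(\chi^{\mathfrak c}x1_{T_k})$ and $\rho\max(1,|z|)<1$. Lemma 2.2, applied to each $x1_{T_k}$, shows that (21) is at least $c\sum_k\mathcal E(x1_{T_k})\ge c'\mathcal E(x)$.

It follows that $\Phi(s,s')=\log E\exp\frac12(q_0+sZ+s'D_1)$ is finite. The corresponding tilted law is centred Gaussian, with precision form (21). No window meets a short segment. Under this law the short segments are therefore independent, with covariances $\Lambda_{\ell_k}(\vartheta)^{-1}$. When $s=s'=0$, the same is true of all of $T_1,\dots,T_K$.

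Differentiating the log-determinant twice gives $|\partial_s\partial_{s'}\Phi|\le C\|Z\|_1\|q_1\|=o(\log n)$. Thus
$$\Phi(1,1)=\Phi(1,0)+\Phi(0,1)-\Phi(0,0)+o(\log n).$$
Apply (14) to $D_2$ at $s=s'=1$, and to $D_1$ at $s=s'=0$. The left side of (20) becomes
$$
\Phi(1,0)+\frac12\sum_{k=1}^K\{F_{\ell_k}(\vartheta)-F_{\ell_k}(\theta_k)\}+o(\log n).
$$
By Lemma 2.5, a short segment contributes at most $Ch$ to the sum. By Lemma 2.5 and (19), a long one contributes $o(1)$.

Finally, $\Phi(1,0)=-\frac12\operatorname{tr}\log(\mathrm{Id}-q_0-Z)$. By (17), up to $O(h)$ in trace norm, $q_0+Z$ is a combination of the $B_{\mathfrak c}$. The coefficients are $0$ for boundary, $1$ for multiple and $1+z$ for single clusters. The spectrum of $q_0+Z$ is bounded and lies below $1-c'$, so Lemma 2.3 gives (20).

*(f) Conclusion.* Use Markov's inequality with (16) and (20). Take $z=-1$ for the class representatives, and a fixed $z\in[0,1/\rho)$ for all configurations. Apply (5) to $Y$. Together with (c) and (d), this shows that, with the stated probability,
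$$
\begin{aligned}
S&\le2\kappa_2A_2+2x+o(\log n),\\
S+(1+z)W&\le2\kappa_2A_2+2(1+\psi(z))A_1+2x+o(\log n),\\
Y&\le3C_1x+o(\log n),
\end{aligned}
$$
for all types, configurations and net points. Combine the first two lines with weights $z/(1+z)$ and $1/(1+z)$, and choose $z$ nearly optimal in (12). We get
$$
G(\mathbf t)\le\kappa_1A_1+2\kappa_2A_2+\tfrac12\varepsilon\log n+(2+3C_1)x.
$$
The result follows from (15). If the interior points are $\delta n$ apart, then $A_2=O(1)$. $\square$

**Corollary 3.2.** *For any $\varepsilon>0$ there exists $C_\varepsilon$ such that, if $|T|\le n$, then with probability tending to 1,*
$$G(\mathbf t)\le\{(\kappa+\varepsilon)K+C_\varepsilon\}\log n$$
*simultaneously for all $K$ and all configurations of $T$ with $K$ segments.*

*Proof.* Fix $M$. Apply Proposition 3.1 with $x=3\log n$ to all subintervals of $T$ and all $K\le M$. By Lemma 2.1 and (5), we may also assume that $|V_t^I(X)|\le C\log n$ for all $t$ and all intervals $I\subset T$. Group the segments of $\mathbf t$ into $\lceil K/M\rceil$ runs of at most $M$ consecutive segments. Cutting first between the runs and then within them gives $G(\mathbf t)\le(\kappa K+C'\lceil K/M\rceil)\log n$. The constant $C'$ does not depend on $M$, so we may take $M>C'/\varepsilon$. $\square$

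### 3.2. A lower bound for the gain

**Proposition 3.3.** *Let $cn\le|T|\le n$ and $\varepsilon>0$. With probability tending to 1:*

*(i) some configuration with two segments, both longer than $|T|/4$, has gain at least $(\kappa_1-\varepsilon)\log n$;*

*(ii) some configuration with three segments has gain at least $(2\kappa_2-\varepsilon)\log n$.*

*Proof.* For many points $t$, we construct a law $P_t$ of the noise $\zeta$ under which there is a large gain at $t$. We then show that the average of these laws is close to $P$ in total variation.

*(a) A tree of independent components.* Fix a large integer $M$, and let $R$ be the largest multiple of 3 with $R^M\le|T|$. The root is a subinterval of $T$ of length $R^M$. Each node of generation less than $M$ is divided into $R$ equal cells, and the middle $R/3$ cells are its children.

For such a node $Q$, let $\Pi_Q$ project $\ell^2$ onto the sequences that are carried by $Q$, are constant on its cells, and have sum zero. These projections are mutually orthogonal.

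Let $Q_0\supset\dots\supset Q_M=\{t\}$ be the line of descent of a leaf. Let $\alpha_i=\log|Q_i|$ and $s_i=\min Q_i$, and set
$$
B_i=\Pi_{Q_{i-1}}B_{s_i}[\alpha_i,\alpha_{i-1}]\Pi_{Q_{i-1}},\qquad 1\le i\le M.
$$
We claim that
$$
\|B_i-B_{s_i}[\alpha_i,\alpha_{i-1}]\|_1=o(\log n),\qquad \Big\|V_t^T-\sum_iB_i\Big\|_1=o(\log n). \tag{22}
$$
The second bound follows from the first, Lemma 2.1 and (9).

For the first, let $\alpha_i+h\le v\le\alpha_{i-1}-h$, and consider $U=U^\pm_{s_i,v}$ as a vector of $\ell^2$. By (9), translations shorter than a cell change $U$ by $O(e^{-h/2})$. So does averaging over blocks of that length. By (2), $|U(u)|\le Ce^{(1/2-d)v}|u|_{s_i}^{d-1}$ when $|u|_{s_i}\ge e^v$. Hence, up to $O(e^{-ch})$, $U$ is carried by $\{|u|_{s_i}\le e^{v+h/2}\}$. This set lies in $Q_{i-1}$ and fills a proportion $O(e^{-h/2})$ of it. It follows that $\|U-\Pi_{Q_{i-1}}U\|=O(e^{-ch})$, which proves (22).

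*(b) The laws $P_t$.* Let $I(z)=(1+z)\psi'(z)-\psi(z)$, so that $I(0)=d^2/2<1$. Fix $z\in[0,1/\rho)$ with $I(z)<1$, and fix
$$0<y<(1-1/M)(1-I(z)).$$
Choose $x_0$ strictly between $\rho/(1+\rho)$ and $1/(1+z)$, and put $\varphi(x)=\{1-(1+z)\min(x,x_0)\}^{-1}-1$.

We first give $\zeta$ the covariance $\mathrm{Id}+\sum_{i=2}^M\varphi(B_i)$. By Lemma 2.3, for $i\ge2$, the relative entropy of the component $\Pi_{Q_{i-1}}\zeta$ and the mean of $B_i$ are respectively
$$
\tfrac12\operatorname{tr}\{\varphi-\log(1+\varphi)\}(B_i)=I(z)\log R+o(\log n),
$$
$$
\operatorname{tr}\{B_i+B_i\varphi(B_i)\}=2\psi'(z)\log R+o(\log n).
$$
In particular $I(z)\ge0$. By (22), the mean of $V_t^T$ is $\{2\psi'(z)+O(1/M)+o(1)\}\log n$. We now make one more change, in the range of $\Pi=\Pi_{Q_{M-1}}$. In both cases it will add $(y+o(1))\log n$ to the entropy.

For (i), add two nearly optimal sequences in the definition of $\rho$, translate the sum to $t$, and normalize it. This gives a unit vector $e_t$, the translate of a fixed vector, at which $V_t^T$ is as close as we wish to $\rho/(1+\rho)$. We have $\|e_t-\Pi e_t\|\to0$. Give $\zeta$ the mean $(2y\log n)^{1/2}\Pi e_t$.

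The gain of the cut at $t$ is at least $V_t^T(X)$. For suitable $M$, $y$ and $e_t$, the mean of $V_t^T(X)/\log n$ is then arbitrarily close to
$$
2\psi'(z)+\frac{2\rho(1-I(z))}{1+\rho}=\frac{2(1+\psi(z))}{1+z}-2(1-I(z))\Big(\frac1{1+z}-\frac\rho{1+\rho}\Big).
$$
The first term on the right is at least $\kappa_1$. The second tends to 0 as $z$ increases to the first solution of $I(z)=1$ in $[0,1/\rho)$, or to $1/\rho$ if there is none.

For (ii), take $z=0$, so that $\psi'(z)=0$ and $1-I(z)=\kappa_2$. Let $\ell=\lceil e^h\rceil$ and $T'=(t,t+\ell]$. Choose $\theta\in\Theta$ with $\ell H(\theta,\vartheta)=2y\log n$, and let $A$ be the quadratic part of $D=D(T',\theta)$. By (4) and Lemma 2.4,
$$\|A\|\le e^{-h/5},\qquad \|A\|_2=O(h),\qquad ED=-2y\log n+o(1).$$

Under the covariance $\Lambda^{-1}$, (14) and Lemma 2.5 give $\log Ee^{D/2}=o(1)$. Replacing $\Lambda^{-1}$ by $\Gamma$ changes this log-determinant by $O(\|A\|\{\operatorname{tr}(\Gamma\Lambda)-\ell\})=o(1)$. On the other hand, $\log Ee^{D/2}=\frac12ED+(\frac14+o(1))\|A\|_2^2$. Therefore $\|A\|_2^2=(4y+o(1))\log n$.

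By (2), each coordinate $X_u$, $u\in T'$, is within $R^{-c}$ of the range of $\Pi$. Thus $\|A-\Pi A\Pi\|_1\le C\ell^2R^{-c}\to0$. Add $\Pi A\Pi$ to the covariance. The entropy increases by $\frac14\|A\|_2^2$ and the mean of $D$ by $\|A\|_2^2$, up to $o(\log n)$. Indeed, the terms that mix $A$ with the $\varphi(B_i)$ or with $V_t^T$ are $O(\|A\|\log n)$.

The gain of the cuts at $t$ and $t+\ell$ is at least $V_t^T+V_{t+\ell}^{T\cap(t,\infty)}+D$. The middle form has trace norm $O(h)$. The mean of this sum is therefore $\{2y+O(1/M)+o(1)\}\log n$, and $y$ can be taken close to $\kappa_2$.

In both cases the covariance of $P_t$ is bounded above and below. All the quadratic and linear forms involved, and the mean vector, have squared Hilbert–Schmidt or Euclidean norm $O(\log n)$. The lower bounds for the gain, and the log-likelihood ratios of the components, thus have variance $O(\log n)$ under $P_t$. So the event in the statement has $P_t$-probability tending to 1, uniformly in $t$.

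*(c) The average of the $P_t$.* We have $dP_t/dP=\prod_{i=2}^M\mathcal L_i$, where $\mathcal L_i$ is a function of $\Pi_{Q_{i-1}}\zeta$ determined by $Q_i$. For a small $\delta>0$, set
$$k_i=(I(z)+\delta)\log R+1_{\{i=M\}}\,y\log n.$$
Let $\overline{\mathcal L}$ be the average over the leaves of $\prod_i\mathcal L_i1\{\mathcal L_i\le e^{k_i}\}$. By (b), $E\overline{\mathcal L}\to1$.

A proportion at most $(R/3)^{-j}$ of the pairs of leaves have their last common ancestor in generation $j$. For such a pair, the two factors of index $i\ge j+2$ are independent. The product of the two factors of index $i\le j+1$ has mean at most $e^{k_i}$. Factors of different indices are independent. Hence
$$
E\overline{\mathcal L}^2\le1+\sum_{j=1}^M(R/3)^{-j}\exp(k_2+\dots+k_{\min(j+1,M)}).
$$
By the choice of $y$, this tends to 1 if $\delta$ is small. Thus $\overline{\mathcal L}\to1$ in $L^2$. The average of the $dP_t/dP$ is at least $\overline{\mathcal L}$ and has mean 1, so it tends to 1 in $L^1$. The event in the statement therefore has $P$-probability tending to 1. $\square$

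## 4. Estimation of an unknown number of change-points

### 4.1. The model and the estimator

**Hypothesis 2.**

(i) There are fixed numbers $0=\tau_0^*<\dots<\tau^*_{K^*}=1$, and $t_j^*=\lfloor n\tau_j^*\rfloor$.

(ii) There are fixed $\theta_1^*,\dots,\theta^*_{K^*}$ in $\Theta$, with $\theta_j^*\ne\theta_{j+1}^*$. On $T_j^*=(t^*_{j-1},t_j^*]$, the vector $(X_t)$ is centred Gaussian with covariance $\gamma(\cdot,\theta_j^*)$.

Nothing is assumed about the joint law of the segments. For instance, they may be independent, or driven by the same innovations.

Let $\beta_n>0$. The estimate $(\hat K_n,\hat{\mathbf t}_n,\hat{\boldsymbol\theta}_n)$ is any minimizer of
$$
J_n(K,\mathbf t,\boldsymbol\theta)=\sum_{k=1}^KL(T_k,\theta_k)+\beta_nK
$$
over $K\le\bar K_n$, the configurations $\mathbf t$ of $(0,n]$, and $\boldsymbol\theta\in\Theta^K$. Here $\bar K_n$ is any sequence with $K^*+2\le\bar K_n\le n$; the choice $\bar K_n=n$ imposes no restriction. This is the estimate of Lavielle and Ludeña (2000), whose contrast (30) is $2\pi J_n/n$.

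### 4.2. The minimal penalty

With the notation (12), set $\kappa^*=\max_j\kappa(\theta_j^*)$ and $\kappa_1^*=\max_j\kappa_1(\theta_j^*)$.

**Theorem 4.1.** *Assume Hypotheses 1 and 2.*

*(i) If $\liminf\beta_n/\log n>\kappa^*$ and $\beta_n/n\to0$, then $P(\hat K_n=K^*)\to1$. Moreover, for every $j$,*
$$
\hat t_{n,j}-t_j^*=O_P(1),\qquad \hat\theta_{n,j}-\theta_j^*=O_P(n^{-1/2}).
$$

*(ii) If $\limsup\beta_n/\log n<\kappa^*$, then $P(\hat K_n>K^*)\to1$.*

**Remark.** We always have $\frac78<\kappa^*\le1$. In particular, the Schwarz penalty $(p+1)\log n$ is consistent. The theorem does not cover the critical case $\beta_n\sim\kappa^*\log n$.

*Proof.* We first control the fitted segments that contain a true change-point. Let $\operatorname{dist}(t)=\min_{0\le j\le K^*}|t-t_j^*|$. We write $Z_n$ for non-negative random variables that are bounded in probability.

**Lemma 4.2.** *There exist $\eta<1$ and $Z_n$ such that the following bounds hold simultaneously for all $\theta$.*

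*(a) If $I_-$ and $I_+$ are adjacent intervals of $(0,n]$ and $t=\max I_-$, then*
$$
\Big|\sum_{s\in I_-,\,u\in I_+}b(u-s,\theta)X_sX_u\Big|\le Z_nm^\eta,\qquad m=\min(|I_-|,|I_+|)+\operatorname{dist}(t).
$$
*Also, $X_u^2\le Z_n(1+\operatorname{dist}(u))$ for all $u$.*

*(b) If the interval $I\subset T_j^*$ shares an end with $T_j^*$, then*
$$
|L(I,\theta)-L(I,\theta_j^*)-|I|H(\theta,\theta_j^*)|\le Z_n|I|^\eta.
$$

*Proof of Lemma 4.2.* Choose $\bar d>\max_\Theta d$ and $\epsilon>0$ with $\bar d+2\epsilon<\frac12$. For an interval $I$, let $N(I)=|I|+\min_I\operatorname{dist}$. The sum of $X$ over $I$ is a sum of at most $K^*$ Gaussian variables, each of variance at most $C|I|^{1+2\bar d}$. At most $CN^2$ intervals have $N(I)\le N$. A union bound gives
$$
\Big|\sum_{u\in I}X_u\Big|\le Z_n|I|^{1/2+\bar d}N(I)^\epsilon\quad\text{for all }I.
$$
This contains the bound on $X_u^2$. By summation by parts, for $0<y\le1$,
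$$
\Big|\sum_{u\in I_\pm}e^{-y|u|_t}X_u\Big|\le CZ_n\min(|I_\pm|,1/y)^{1/2+\bar d}(m+1/y)^\epsilon.
$$
By (3), the sum in (a) is at most
$$
CZ_n^2\Big\{m^{2\epsilon}+\int_0^1\min(m,1/y)^{1/2+\bar d}y^{-1/2-\bar d}(m+1/y)^{2\epsilon}dy\Big\}\le CZ_n^2m^{2\bar d+2\epsilon}.
$$
For (b), apply (13) with $N=N_0|I|$, and take $\eta>\eta_0$. The exceptional probabilities sum to at most $CN_0^{-6}$, and $N_0$ is arbitrary. $\square$

*A lower bound for the contrast.* Let $T$ be an interval that meets several true segments. Let $m(T)$ be the second largest length of its pieces $T\cap T_j^*$. Split $T$ by removing end pieces one at a time, keeping a largest piece until last. By Lemma 4.2(a), the cross terms total at most $CZ_nm(T)^\eta$.

Every interior piece is a whole true segment. There are therefore two adjacent pieces, both of length at least $c\,m(T)$. Any $\theta$ is at least half a jump away from the true parameter of one of them. Applying (4) and Lemma 4.2(b) to that piece, we obtain
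$$
L(T,\theta)\ge\sum_j\min_{\theta'}L(T\cap T_j^*,\theta')+c\,m(T)-Z_n.
$$

For a configuration $\mathbf t$ of $(0,n]$, let $\Delta(\mathbf t)=\max_j\min_k|t_k-t_j^*|$. Let $\mathcal G(\mathbf t)$ be the sum of the gains of the configurations that $\mathbf t$ induces on the $T_j^*$. At most $K^*-1$ segments of $\mathbf t$ meet several true segments. If $\Delta(\mathbf t)>0$, one of them has $m(T)\ge c\Delta(\mathbf t)$. With $J_n^*=J_n(K^*,\mathbf t^*,\boldsymbol\theta^*)$, it follows that, for all $(K,\mathbf t,\boldsymbol\theta)$,
$$
J_n(K,\mathbf t,\boldsymbol\theta)-J_n^*\ge c\Delta(\mathbf t)+\beta_n(K-K^*)-\mathcal G(\mathbf t)-Z_n. \tag{23}
$$

Suppose that $K\le C$ and $\Delta(\mathbf t)\le C\log n$. Then $K^*-1$ distinct interior points of $\mathbf t$ lie within $C\log n$ of the true change-points. Each contributes $O(\log\log n)$ to the bound of Proposition 3.1. Thus, for any $\varepsilon>0$, with probability tending to 1, all such configurations satisfy
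$$
\mathcal G(\mathbf t)\le\{\kappa^*(K-K^*)+\varepsilon\}\log n. \tag{24}
$$
Below, $\Delta=\Delta(\hat{\mathbf t}_n)$, and the inequalities hold with probability tending to 1.

*The number of changes.* Under the assumptions of (i), choose $\varepsilon>0$ with $\beta_n\ge(\kappa^*+2\varepsilon)\log n$ for large $n$. The left side of (23) is non-positive at the estimate. Corollary 3.2 gives
$$
c\Delta+\{\beta_n-(\kappa^*+\varepsilon)\log n\}(\hat K_n-K^*)\le C\log n.
$$
First, this implies $\Delta\le C\beta_n=o(n)$, so that $\hat K_n\ge K^*$. The same inequality then gives $\Delta\le C\log n$ and $\hat K_n\le C$. Now (23) and (24) yield $2\varepsilon(\hat K_n-K^*)\le\varepsilon+Z_n/\log n$. Hence $\hat K_n=K^*$.

*The rates of convergence.* The $j$th estimated segment differs from $T_j^*$ by at most $\Delta$ points at each end. By Lemma 4.2(a), their contrasts differ by at most $Z_n(1+\Delta)^3$, uniformly in $\theta$. Therefore
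$$
L(T_j^*,\hat\theta_{n,j})-L(T_j^*,\theta_j^*)\le2Z_n(1+\Delta)^3. \tag{25}
$$
By Lemma 4.2(b), $\hat\theta_{n,j}\to\theta_j^*$ in probability.

Suppose that $\hat t_{n,j}=t_j^*+m$ with $m>0$; the other sign is symmetric. Moving this point to $t_j^*$, with the parameters fixed, cannot decrease $J_n$. Lemma 4.2 gives
$$
m\{H(\hat\theta_{n,j},\theta^*_{j+1})-H(\hat\theta_{n,j+1},\theta^*_{j+1})\}\le CZ_nm^\eta.
$$
The expression in braces tends to $H(\theta_j^*,\theta_{j+1}^*)>0$. Thus $\Delta=O_P(1)$, and the right side of (25) is $O_P(1)$.

By Lemma 2.4, $\nabla L(T_j^*,\theta_j^*)=O_P(\sqrt n)$, and the second derivatives of $L(T_j^*,\cdot)-|T_j^*|H(\cdot,\theta_j^*)$ are uniformly $o_P(n)$. With $u=\sqrt n|\hat\theta_{n,j}-\theta_j^*|$, Taylor's formula, (4) and (25) give $(c-o_P(1))u^2\le O_P(1)(1+u)$. This completes the proof of (i).

*Small penalties.* Under the assumption of (ii), choose $\varepsilon>0$ with $\beta_n\le(\kappa^*-3\varepsilon)\log n$ for large $n$. Apply Proposition 3.3 in a true segment where $\kappa^*$ is attained. Adding one or two points to $\mathbf t^*$ shows that $\min J_n\le J_n^*-2\varepsilon\log n$.

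On the event $\hat K_n\le K^*$, (23) and Corollary 3.2 give $\Delta\le C\log n$, and hence $\hat K_n=K^*$. Then (23) and (24) give $\min J_n\ge J_n^*-\varepsilon\log n-Z_n$. The two bounds force $Z_n\ge\varepsilon\log n$, so $P(\hat K_n\le K^*)\to0$. $\square$

A minimal segment length excludes close pairs of change-points, but not isolated cuts.

**Theorem 4.3.** *Assume Hypotheses 1 and 2. Restrict the minimization to configurations whose segments have length at least $\delta n$, where $0<\delta<\frac14\min_j(\tau_j^*-\tau_{j-1}^*)$. Then Theorem 4.1 holds with $\kappa_1^*$ in place of $\kappa^*$.*

*Proof.* Now $K\le1/\delta$. The last assertion of Proposition 3.1 gives both (24) and the bound of Corollary 3.2 with $\kappa_1^*$. For (ii), use Proposition 3.3(i). All the configurations compared with the estimate satisfy the constraint for large $n$, so the preceding proof applies. $\square$

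### 4.3. Some examples

*Short memory.* If $d=0$, then $\psi=0$, so that $\kappa=1$ and $\kappa_1=2\rho/(1+\rho)$. For an AR(1) process with coefficient $\phi$ and unit innovation variance, $\mathcal E(x)=\sum(x_u-\phi x_{u+1})^2$. In the definition of $\rho$, we then have $\mathcal E(x,y)=-\phi x_0y_1$, and the suprema of $|x_0|$ and $|y_1|$ are 1. Thus $\rho=|\phi|$. Even with a minimal segment length proportional to $n$, the threshold is $2|\phi|(1+|\phi|)^{-1}\log n$.

*Fractional noise.* For an ARIMA$(0,d,0)$ process, $\rho=\sin\pi d$. One inequality is Lemma 2.3(iii). The other follows from the argument of Helson and Szegő (1960), which we recall.

For $x,y$ as in the definition of $\rho$, $\sum x_sy_ue^{i(u-s)\lambda}$ is a polynomial in $e^{i\lambda}$ without constant term. Its integral against $(1-e^{i\lambda})^{2d}$ is therefore zero. The argument of $(1-e^{i\lambda})^{2d}$ lies in $[-\pi d,\pi d]$, so
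$$
\big|\,|1-e^{i\lambda}|^{2d}-\cos(\pi d)(1-e^{i\lambda})^{2d}\big|\le\sin(\pi d)\,|1-e^{i\lambda}|^{2d}.
$$
The Cauchy–Schwarz inequality gives $\rho\le\sin\pi d$. Consequently, for $d>0$,
$$
\kappa_1=\min_{0\le u\le1/2}\frac{(2-d^2+u^2)\sin\pi d}{\sin\pi d+\sin\pi u}.
$$
Rounded values are as follows.

| $d$ | 0.1 | 0.2 | 0.3 | 0.4 |
|---|---|---|---|---|
| $\kappa_1$ | 0.522 | 0.806 | 0.949 | 0.999 |
| $\kappa_2$ | 0.995 | 0.980 | 0.955 | 0.920 |

Close pairs determine the threshold for weak memory, and isolated cuts determine it for strong memory.

*Heavy tails.* Let $f(\lambda,\theta)=\theta\in[\frac12,2]$ and $K^*=1$. Let the $X_t$ be independent, identically distributed and symmetric, with variance 1 and $P(|X_t|>x)\sim cx^{-r}$, where $r>4$. The best fit with one segment gains $O_P(1)$. Isolating the largest observation and giving it the parameter 2 gains $\frac12\max_tX_t^2-\log2$, which is of order $n^{2/r}$. Every penalty $\beta_n=o(n^{2/r})$ is therefore inconsistent. Thus the Gaussian assumption in Theorem 4.1 cannot be replaced by the existence of a moment of any fixed order.
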